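\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vp}{\bm{\psi}}
\newcommand{\tp}{\tilde{\bm{\psi}}}
\newcommand{\tP}{\tilde{\bm{\Psi}}}
\newcommand{\Ec}{E_{\mathrm{c}}}
\newcommand{\EH}{E_{\mathrm{H}}}
\newcommand{\RH}{R_{\mathrm{H}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\sloppy

\title{An ``Umbrella'' Bound That Is Tight Just Above the Zero-Error Capacity for a Class of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berlekamp determined the reliability function $E(R)$ as $R\to0$ for channels with zero-error capacity $C_0=0$. We determine the corresponding limit $E(C_0^+)$ for a class of channels with $C_0>0$. Let the Bhattacharyya matrix have constant row sum $b>1$ and least eigenvalue $1-\sigma$, and put $q=1+(b-1)/\sigma$. If the inputs are covered evenly by zero-error codes of length one and density $1/q$, then $E(C_0^+)=(1-1/q)\log(1/\sigma)$, provided that this value is at least an explicit single-letter threshold. The class includes channels whose sphere-packing bound is infinite at all rates below capacity. The converse is a Lov\'asz-type bound, based on non-negative representations, which holds for every discrete memoryless channel and contains Berlekamp's. The five-input typewriter channel with crossover probability $1/2$ is outside the class, and for it we locate $E(C_0^+)$ within two percent.
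\end{abstract}

\section{Introduction}

The reliability function $E(R)$ of a discrete memoryless channel (DMC) is finite and positive between the zero-error capacity $C_0$ and the capacity $C$. It is known above the critical rate. When $C_0=0$ it is also known at the lower end of its range, where Berlekamp proved that Gallager's expurgated bound is tight \cite{gallager}, \cite{sgb}. When $C_0>0$ the corresponding quantity is
\begin{equation}
E(C_0^+)=\lim_{R\downarrow C_0}E(R),
\end{equation}
the exponent which remains as soon as errors become unavoidable. As pointed out in \cite[Sec.~IV-A]{dp}, no counterpart of Berlekamp's theorem is known for general channels with $C_0>0$. The difficulty is greatest when $C_0$ lies below the rate $R_\infty$ at which the sphere-packing bound diverges, since a converse must then contain a non-trivial bound on $C_0$.

Dalai's ``umbrella'' bound \cite{umbrella}, \cite{dalai-it} was the first to turn Lov\'asz's method \cite{lovasz} into a bound on $E(R)$. It was followed by bounds of the Elias type \cite{elias} and of the linear programming type \cite{cdp}, \cite{dp}. These look for a single pair of close codewords, with the exception of a spectrum bound for odd typewriter channels in \cite{dp}, which also leaves a gap at $C_0^+$.

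In this paper we determine $E(C_0^+)$ for a class of channels. Suppose that the Bhattacharyya matrix has constant row sum $b>1$ and least eigenvalue $1-\sigma$, and let $q=1+(b-1)/\sigma$. Hoffman's bound says that a set of pairwise non-confusable inputs has density at most $1/q$. We show that, if sets of this density cover the inputs evenly, then
\begin{equation}
E(C_0^+)=\Big(1-\frac1q\Big)\log\frac1\sigma
\label{eq:main}
\end{equation}
whenever the right-hand side is at least a single-letter constant $\Ec$ of the channel. The last condition holds at low noise, and for many graphs it holds at every noise level.

As an example, let the input be a vertex of the Petersen graph and the output a uniformly chosen incident edge. Then $C_0=\log4$ and $R_\infty=C=\log5$, and we obtain $E(C_0^+)=\frac35\log\frac32$. This exceeds the expurgated bound, even in its multi-letter form, and it cannot be proved by considering one pair of codewords.

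Formula \eqref{eq:main} is the meeting point of an upper bound (Theorem~\ref{th:upper}) and a lower bound (Theorem~\ref{th:lower}). Both apply to arbitrary DMCs, and for $C_0=0$ they give Berlekamp's theorem. They do not meet for all channels. In particular, for the pentagon channel studied in \cite{umbrella} they leave a gap, of less than two percent.

\section{Basic notions}

\subsection{Reliability of DMCs}

Let $W(y|x)$ be a DMC with finite alphabets $\X$ and $\Y$, and let $W^{(n)}$ be its $n$-fold extension. Logarithms are natural. A code $\bx_1,\ldots,\bx_M\in\X^n$ has rate $(\log M)/n$, and $x_{m,i}$ denotes the $i$-th symbol of $\bx_m$. Let $P^{(n)}_{e,\max}(R)$ be the least maximal probability of error over all codes of length $n$ and rate at least $R$ and all decoders. Then
\begin{equation}
E(R)=\limsup_{n\to\infty}-\frac1n\log P^{(n)}_{e,\max}(R).
\end{equation}
In maximum likelihood (ML) decoding we always break ties in favour of the smallest index.

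Two distinct inputs are \emph{confusable} if some output has positive probability under both. This defines the confusability graph, whose independent sets are the zero-error codes of length one. We write $\vartheta$ for the logarithm of its Lov\'asz number, so that $C_0\le\vartheta$. We denote by $w$ the smallest positive entry of $W$, and by $\omega$ the largest number of inputs that can produce the same output.

\subsection{Bhattacharyya matrix and representations}

As in \cite{umbrella}, the state vector of $x$ is $\vp_x$, with components $\vp_x(y)=\sqrt{W(y|x)}$. The \emph{Bhattacharyya matrix} is
\begin{equation}
B(x,x')=\vp_x^\dagger\vp_{x'},
\end{equation}
and we put $B_n(\bx,\bx')=\prod_iB(x_i,x_i')$. Under ML decoding, the probability of error of message $m$ satisfies \cite{gallager}
\begin{equation}
P_{e|m}\le\sum_{m'\ne m}B_n(\bx_m,\bx_{m'}).
\label{eq:bhatt}
\end{equation}

A \emph{non-negative representation} of the channel is a set of unit vectors $\{\tp_x\}$ in a real Euclidean space whose Gram matrix $G(x,x')=\tp_x^\dagger\tp_{x'}$ has non-negative entries and vanishes wherever $B$ does. Its \emph{value} is
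\begin{equation}
V=\min_{\vf}\max_x\log\frac1{(\tp_x^\dagger\vf)^2},
\end{equation}
where $\vf$ runs over the unit vectors with $\tp_x^\dagger\vf>0$ for all $x$. An optimal $\vf$ is called a handle. Clearly $V\ge\vartheta$. The sign constraint on $G$ is that of Szegedy's variant of the theta function \cite{szegedy}.

The representations of degree $\rho$ in \cite{umbrella} compare $G$ with $B$ entry by entry, through the constraint $|G(x,x')|\le B(x,x')^{1/\rho}$. We compare them on average instead. Put
\begin{equation}
d(x,x')=\log\frac{G(x,x')}{B(x,x')}
\end{equation}
where $G(x,x')>0$, and $d(x,x')=0$ elsewhere. The \emph{cost} of the representation is
\begin{equation}
\Lambda=\max_{\Sigma}\frac{\sum_{x,x'}\Sigma(x,x')G(x,x')d(x,x')}{\sum_{x,x'}\Sigma(x,x')G(x,x')},
\label{eq:cost}
\end{equation}
where $\Sigma$ runs over the non-zero positive semidefinite matrices with non-negative entries. Taking $\Sigma$ with a single non-zero entry shows that $\Lambda\ge0$.

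\subsection{The critical exponent}

For a non-zero vector $\pi\ge0$ on $\X$, let $(X,X',Y)$ have distribution
\begin{equation}
Q_\pi(x,x',y)=\frac{\pi(x)\pi(x')\vp_x(y)\vp_{x'}(y)}{\pi^\dagger B\pi}.
\label{eq:Q}
\end{equation}
Given $Y$, the variables $X$ and $X'$ are independent and identically distributed. Define
\begin{equation}
D(\pi)=\Ex\log\frac{Q_\pi(Y|X)}{W(Y|X)},\qquad \Ec=\sup_\pi D(\pi).
\end{equation}
The divergence $D(\pi)$ is the one that appears in the sphere-packing bound at the critical rate, and so we call $\Ec$ the \emph{critical exponent}. It can be bounded in terms of $\omega$ alone.

\begin{lemma}
\label{lem:Ec}
We have $\Ec\le\log\omega$. If $\omega=2$, then $\Ec<0.131$.
\end{lemma}

\begin{IEEEproof}
From \eqref{eq:Q}, $\Pr\{X'=x|X=x\}=\pi(x)/(B\pi)(x)$ and
\[
\frac{Q_\pi(y|x)}{W(y|x)}=\frac{\Pr\{X'=x|X=x\}}{Q_\pi(x|y)}.
\]
Jensen's inequality then gives
\begin{equation}
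D(\pi)\le H(X|Y)+\log\Pr\{X'=X\},
\label{eq:Dbound}
\end{equation}
which is at most $\log\omega$.

If $\omega=2$, the law of $X$ given $Y=y$ has the form $(\frac{1+s}2,\frac{1-s}2)$ with $0\le s\le1$, and $X'=X$ with conditional probability $(1+s^2)/2$. Since $\log u\le cu-1-\log c$ for all $c>0$, \eqref{eq:Dbound} yields
\[
D(\pi)\le\max_{s}\Big[h\Big(\frac{1-s}2\Big)+c\,\frac{1+s^2}2\Big]-1-\log c,
\]
where $h$ is the binary entropy. The bracket has derivative $cs-\operatorname{artanh}s$, and $(\operatorname{artanh}s)/s$ is increasing. For $c=\frac23\log7$ the maximum is therefore at $s=3/4$. The bound becomes $h(1/8)+\frac{25}{32}c-1-\log c<0.131$.
\end{IEEEproof}

\section{An ``umbrella'' bound on all pairs of codewords}

\begin{theorem}
\label{th:upper}
For any DMC and any non-negative representation with value $V$ and cost $\Lambda$,
\begin{equation}
E(R)\le\max\{\Ec,\ \Lambda-(R-V)\},\qquad R>V.
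\label{eq:upper}
\end{equation}
If the vectors $\tp_x$ have non-negative coordinates, the same holds with the maximum in \eqref{eq:cost} restricted to the matrices $\Sigma=\pi\pi^\dagger$, $\pi\ge0$.
\end{theorem}

No symmetry or pairwise reversibility is assumed. For a given code, let $a_m(\by)=\sqrt{W^{(n)}(\by|\bx_m)}$ and
\begin{align}
p(m,m')&=\sum_{\by}\min\{a_m(\by)^2,a_{m'}(\by)^2\},\\
U&=\frac1M\sum_{m\ne m'}p(m,m'),
\end{align}
where the last sum is over ordered pairs. Up to a factor of two, $U$ is the union bound computed with the exact pairwise probabilities of error.

We will use the representation to bound $U$ from below. We first show that $U$ gives the true exponent of any code whose exponent exceeds $\Ec$. Conditions for the tightness of the union bound on the binary symmetric and Gaussian channels were given in \cite{litsyn}, \cite{bm}, \cite{burnashev} by estimating intersections of error events. We use Han's inequality \cite{han} instead. Entropy inequalities of this kind were applied to the weight distributions of codes by Samorodnitsky \cite{sam}.

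\begin{lemma}
\label{lem:union}
The maximal probability of error $p$ of any code under ML decoding satisfies
\begin{equation}
p\ge\min\Big\{\frac{U}{8|\X|^2n^2},\ w\,e^{-n\Ec}\Big\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $m^*(\by)$ be the decoded message, and let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the values $a_m(\by)$ in decreasing order. Put
\[
S(\by)=\sum_{m\ne m^*(\by)}a_m(\by),\qquad Z=\sum_{\by}S(\by)^2.
\]
Since $(j-1)a_{(j)}\le S$, for each $\by$ we have
\[
\sum_{m\ne m'}\min\{a_m^2,a_{m'}^2\}=2\sum_{j\ge2}(j-1)a_{(j)}^2\le2S^2.
\]
Hence $MU\le2Z$, and the claim follows if $Z\le4|\X|^2n^2Mp$. Assume from now on that
\begin{equation}
Z>4|\X|^2n^2Mp.
\label{eq:heavy}
\end{equation}

Consider the probability distribution
\[
\mu(m,\by)=a_m(\by)S(\by)\,1\{m\ne m^*(\by)\}/Z.
\]
Each conditional distribution $\mu(\cdot|m)$ is supported on the error event of $m$, so its divergence from $W^{(n)}(\cdot|\bx_m)$ is at least $\log(1/p)$. Write $\by_{\setminus i}$ for $\by$ with the $i$-th symbol removed. Applying Han's inequality $H(\by|m)\ge\sum_iH(y_i|m,\by_{\setminus i})$ under $\mu$, we get
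\begin{equation}
\log\frac1p\le\sum_{i=1}^nD_i(\mu),\quad
D_i(\mu)=\Ex_\mu\log\frac{\mu(y_i|m,\by_{\setminus i})}{W(y_i|x_{m,i})}.
\label{eq:han}
\end{equation}
The functional $D_i$ is convex, because conditional entropy is concave. It is at most $\log(1/w)$ on every distribution whose support lies in that of $\mu$.

Fix $i$ and $\by_{\setminus i}$, and write $a_m(\by)=\hat a_m\vp_{x_{m,i}}(y_i)$, where $\hat a_m$ does not depend on $y_i$. Group the messages according to $x_{m,i}$. In each group, call \emph{leader} the message with the largest $\hat a_m$, taking the smallest index in case of a tie. There are at most $|\X|$ leaders, and they do not depend on $y_i$. Unless all $a_m(\by)$ vanish, $m^*(\by)$ is one of them.

Let $S_i(\by)$ be the sum of $a_m(\by)$ over the non-leaders, and put
\[
\nu_i(m,\by)=a_m(\by)S_i(\by)\,1\{m\text{ is not a leader}\}/Z.
\]
Then $\nu_i\le\mu$ and $0\le S-S_i\le|\X|a_{(2)}$. Moreover $\sum_{\by}a_{(2)}^2\le\sum_mP_{e|m}\le Mp$. By the Cauchy--Schwarz inequality and \eqref{eq:heavy}, the mass of $\mu-\nu_i$ is
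\begin{align*}
\eta_i&=\frac1Z\sum_{\by}(S^2-S_i^2)\le\frac{2|\X|}Z\sum_{\by}Sa_{(2)}\\
&\le2|\X|\sqrt{Mp/Z}<1/n.
\end{align*}

Let $\bar\nu_i=\nu_i/(1-\eta_i)$. For given $\by_{\setminus i}$ of positive $\bar\nu_i$-probability, let $\pi(x)$ be the sum of $\hat a_m$ over the non-leaders with $x_{m,i}=x$, so that $S_i(\by)=\sum_x\pi(x)\vp_x(y_i)$. Under $\bar\nu_i$ and given $\by_{\setminus i}$, the pair $(x_{m,i},y_i)$ then has the law of $(X,Y)$ under $Q_\pi$. The law of $y_i$ given also $m$ is $Q_\pi(\cdot|x_{m,i})$. Thus $D_i(\bar\nu_i)$ is an average of values $D(\pi)$, and it is at most $\Ec$. By convexity,
\[
D_i(\mu)\le\Ec+\eta_i\log(1/w).
\]
Summing over $i$ in \eqref{eq:han} gives $\log(1/p)\le n\Ec+\log(1/w)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
We first reduce to the case where $G$ is non-singular. Replace $\tp_x$ with $\sqrt{1-\epsilon}\,\tp_x\oplus\sqrt\epsilon\,\bm e_x$, where the $\bm e_x$ are new coordinate vectors. The new Gram matrix $G_\epsilon=(1-\epsilon)G+\epsilon\,\mathrm{Id}$ is non-singular, and the new value is at most $V-\log(1-\epsilon)$. Entry by entry, $G_\epsilon d_\epsilon\le(1-\epsilon)Gd$ and $G_\epsilon\ge(1-\epsilon)G$. Since $\Lambda\ge0$, the cost does not increase, in either of its two versions. Non-negative coordinates are also preserved. It is thus enough to treat non-singular $G$ and then let $\epsilon\to0$.

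Take a code of rate at least $R$ with maximal probability of error $p_0$ under some decoder. Its average probability of error under ML decoding is at most $p_0$. Keeping the better half of the messages, we obtain a code with $M\ge e^{nR}/2$ codewords and maximal ML probability of error $p\le2p_0$. We bound $U$ for this code. The constants in the $O(\cdot)$ terms below do not depend on the code.

Let $\tP_m=\bigotimes_i\tp_{x_{m,i}}$, $\bm\Phi=\sum_m\tP_m$ and $T=\|\bm\Phi\|^2/M$. Projecting $\bm\Phi$ on $\vf^{\otimes n}$, where $\vf$ is a handle, gives Lov\'asz's inequality
\begin{equation}
T\ge Me^{-nV}\ge e^{n(R-V)}/2.
\label{eq:lovasz}
\end{equation}
Since $G$ is non-negative, we can draw a pair $(m,m')$ with probability $\tP_m^\dagger\tP_{m'}/\|\bm\Phi\|^2$. Then $m=m'$ with probability $1/T$. We estimate two additive functions of this pair.

The first is $\Delta=\sum_id(x_{m,i},x_{m',i})$. Let $\Sigma_i$ be the Gram matrix of the vectors
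\[
\sum_{m:\,x_{m,i}=x}\ \bigotimes_{j\ne i}\tp_{x_{m,j}},\qquad x\in\X.
\]
It is positive semidefinite with non-negative entries. If the $\tp_x$ have non-negative coordinates, it is a sum of matrices $\pi\pi^\dagger$ with $\pi\ge0$. The law of $(x_{m,i},x_{m',i})$ is proportional to $\Sigma_i(x,x')G(x,x')$, so \eqref{eq:cost} gives
\begin{equation}
\Ex\Delta\le n\Lambda.
\label{eq:plotkin}
\end{equation}

The second function measures the asymmetry of the test between $m$ and $m'$. For $B(x,x')>0$, let $s(x,x')$ be the mean of $\log(\vp_x(y)/\vp_{x'}(y))$ when $y$ has distribution $\vp_x(y)\vp_{x'}(y)/B(x,x')$. Let $s(x,x')=0$ otherwise. Put $s_i=s(x_{m,i},x_{m',i})$ and $\Xi=\sum_is_i$.

The function $s$ is antisymmetric and the $\tp_x$ are linearly independent. Hence there is a real antisymmetric operator $A$ with
\[
\tp_x^\dagger A\,\tp_{x'}=G(x,x')s(x,x')\qquad\text{for all }x,x'.
\]
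Let $A_i$ denote $A$ acting on the $i$-th tensor factor. For $i\ne j$ we have $\Ex s_is_j=\bm\Phi^\dagger A_iA_j\bm\Phi/\|\bm\Phi\|^2$. The square of a real antisymmetric operator is negative semidefinite, and therefore
\[
\sum_{i\ne j}A_iA_j=\Big(\sum_iA_i\Big)^2-\sum_iA_i^2\preceq n\|A\|^2\,\mathrm{Id}.
\]
It follows that $\Ex\,\Xi^2\le n(\|A\|^2+\max s^2)$, so that
\begin{equation}
\Ex|\Xi|=O(\sqrt n).
\label{eq:drift}
\end{equation}

Now fix a pair with $\tP_m^\dagger\tP_{m'}>0$, and write
\[
B_n=B_n(\bx_m,\bx_{m'})=\tP_m^\dagger\tP_{m'}\,e^{-\Delta}.
\]
Let $\by$ have the product distribution $a_ma_{m'}/B_n$. Then $L=\log(a_m(\by)/a_{m'}(\by))$ is a sum of $n$ independent bounded terms and has mean $\Xi$. By Jensen's inequality,
\[
p(m,m')=B_n\,\Ex_{\by}e^{-|L|}\ge\tP_m^\dagger\tP_{m'}\,e^{-\Delta-|\Xi|-O(\sqrt n)}.
\]
We sum over $m\ne m'$ and apply Jensen's inequality again. Since $\Delta=\Xi=0$ when $m=m'$,
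\begin{align*}
U&\ge(T-1)\exp\big(-\Ex[\Delta+|\Xi|\,\big|\,m\ne m']-O(\sqrt n)\big)\\
&=(T-1)\exp\Big(-\frac{T}{T-1}\Ex[\Delta+|\Xi|]-O(\sqrt n)\Big).
\end{align*}
By \eqref{eq:lovasz}--\eqref{eq:drift}, $U\ge\exp(n(R-V-\Lambda)-O(\sqrt n))$. Lemma~\ref{lem:union} completes the proof.
\end{IEEEproof}

For a given representation, $\Lambda$ is the value of a semidefinite program, obtained by fixing the denominator of \eqref{eq:cost} to one. In the next section it will be found from two eigenvalues.

\section{Tightness at the zero-error capacity}

We start with a lower bound. The codes are unions of zero-error product codes, as are the coset codes of \cite{dp} and the constructions for the rate--distance problem in \cite{cdp}. Here the components may overlap, and we expurgate words according to a weight $F$.

\begin{theorem}
\label{th:lower}
For any DMC, let $\mathcal I$ be a family of independent sets of common size $\alpha$. Let real numbers $F(x;I,I')$, for $I,I'\in\mathcal I$ and $x\in I$, satisfy
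\begin{equation}
\sum_{x'\in I'}B(x,x')\,e^{F(x';I',I)}\le e^{-F(x;I,I')}.
\label{eq:scaling}
\end{equation}
Let $I,I'$ be drawn independently from any one distribution on $\mathcal I$, let $X$ be uniform on $I$, and put $\bar F=\Ex F(X;I,I')$. Then, as $r\downarrow0$,
\begin{equation}
E(\log\alpha+r)\ge2\bar F-O(\sqrt r).
\end{equation}
\end{theorem}

Condition \eqref{eq:scaling} says that the factors $e^F$ scale the block of $B$ indexed by $I\times I'$ to a doubly substochastic matrix, as in Sinkhorn's scaling \cite{sinkhorn}.

\begin{IEEEproof}
Let all values of $F$ lie in an interval of length $c>0$. Put $\epsilon=c\sqrt r$ and $N=\lceil2e^{nr}\rceil$. Draw sets $I_{t,i}$, for $1\le t\le N$ and $1\le i\le n$, independently from the given distribution. A pair $(t,\bx)$ with $\bx\in\prod_iI_{t,i}$ is \emph{good} if
\begin{equation}
\sum_iF(x_i;I_{t,i},I_{t',i})\ge n(\bar F-\epsilon)\quad\text{for all }t'\ne t.
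\label{eq:good}
\end{equation}
When $\bx$ is uniform on $\prod_iI_{t,i}$, the terms of this sum are independent with mean $\bar F$. By Hoeffding's inequality, the pair fails to be good with probability at most $Ne^{-2nr}$, which is below $1/2$ for large $n$. Hence some choice of the sets gives at least $N\alpha^n/2\ge\alpha^ne^{nr}$ good pairs. We take these as messages, with $\bx$ as the codeword of $(t,\bx)$.

Fix a good pair $(t,\bx)$. The other messages with the same $t$ contribute nothing to \eqref{eq:bhatt}. For $t'\ne t$, using \eqref{eq:good}, then \eqref{eq:scaling}, then \eqref{eq:good} again, we get
\begin{align*}
&\sum_{\bx':\,(t',\bx')\text{ good}}B_n(\bx,\bx')\\
&\qquad\le e^{-n(\bar F-\epsilon)}\prod_i\sum_{x'\in I_{t',i}}B(x_i,x')e^{F(x';I_{t',i},I_{t,i})}\\
&\qquad\le e^{-n(\bar F-\epsilon)}\prod_ie^{-F(x_i;I_{t,i},I_{t',i})}\le e^{-2n(\bar F-\epsilon)}.
\end{align*}
The maximal probability of error is thus at most $Ne^{-2n(\bar F-\epsilon)}$, and $E(\log\alpha+r)\ge2\bar F-2c\sqrt r-r$.
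\end{IEEEproof}

We now describe channels for which the two bounds meet. Call a DMC \emph{regular} if all rows of $B$ have the same sum $b>1$. Write the least eigenvalue of $B$ as $1-\sigma$. The matrix $B-\mathrm{Id}$ has zero trace and spectral radius $b-1$, and $B$ is positive semidefinite. Hence $0<\sigma\le\min\{1,b-1\}$. Put
\begin{gather}
q=1+\frac{b-1}{\sigma}\ge2,\qquad \RH=\log\frac{|\X|}q,\\
\EH=\Big(1-\frac1q\Big)\log\frac1\sigma.
\end{gather}
Hoffman's bound \cite{haemers} states that an independent set has at most $|\X|/q$ elements.

We call a regular channel a \emph{Hoffman channel} if some distribution on independent sets of size $|\X|/q$ covers each input with probability $1/q$. When the confusability graph is vertex-transitive, one independent set of this size is enough, since we can take its image under a random automorphism.

\begin{theorem}
\label{th:exact}
For every regular channel,
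\begin{equation}
E(R)\le\max\{\Ec,\ \EH-(R-\RH)\},\qquad R>\RH.
\label{eq:regular}
\end{equation}
For every Hoffman channel, $C_0=\vartheta=\RH$ and $E(C_0^+)\ge\EH$. Consequently, every Hoffman channel with $\EH\ge\Ec$ satisfies
\begin{equation}
E(C_0^+)=\Big(1-\frac1q\Big)\log\frac1\sigma.
\label{eq:exact}
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor}
Formula \eqref{eq:exact} holds for a Hoffman channel if $\sigma\le\omega^{-2}$, or if $\omega=2$ and $\sigma\le3/4$. In particular it holds, with no condition on the noise level, if $q\ge\omega^3$, or if $\omega=2$ and $q\ge7/3$.
\end{corollary}

\begin{IEEEproof}
The matrix
\[
G=\mathrm{Id}+(B-\mathrm{Id})/\sigma
\]
is positive semidefinite, has unit diagonal and non-negative entries, and vanishes where $B$ does. It is therefore the Gram matrix of a non-negative representation. Its rows sum to $q$. Hence $\vf=\sum_x\tp_x/\sqrt{q|\X|}$ is a unit vector with $\tp_x^\dagger\vf=\sqrt{q/|\X|}$ for all $x$, and $V\le\RH$.

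For confusable $x\ne x'$ we have $d(x,x')=\log(1/\sigma)\ge0$. The ratio in \eqref{eq:cost} is thus
\[
\Big(1-\frac{\operatorname{tr}\Sigma}{\operatorname{tr}(\Sigma G)}\Big)\log\frac1\sigma.
\]
The largest eigenvalue of $G$ is $q$, so $\operatorname{tr}(\Sigma G)\le q\operatorname{tr}\Sigma$ and $\Lambda\le\EH$. Theorem~\ref{th:upper} now gives \eqref{eq:regular}.

For a Hoffman channel, $\RH\le C_0\le\vartheta\le V\le\RH$. Let $I'$ be an independent set of size $\alpha=|\X|/q$. The vector $\sum_{x'\in I'}\tp_{x'}$ has norm $\sqrt\alpha$ and scalar product $\sqrt\alpha$ with $\vf$, so it equals $\sqrt\alpha\,\vf$. Multiplying by $\tp_x$ gives $\sum_{x'\in I'}G(x,x')=1$, that is,
\begin{equation}
\sum_{x'\in I'}B(x,x')=\sigma\qquad\text{for all }x\notin I'.
\label{eq:equitable}
\end{equation}
We apply Theorem~\ref{th:lower} to the covering distribution, with
\[
F(x;I,I')=\tfrac12\log(1/\sigma)\,1\{x\notin I'\}.
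\]
If $x\in I\cap I'$, only $x'=x$ contributes to \eqref{eq:scaling}, and both sides equal one. If $x\in I\setminus I'$, every $x'$ that contributes is confusable with $x$ and so lies outside $I$. By \eqref{eq:equitable}, both sides then equal $\sqrt\sigma$. Finally $\Pr\{X\notin I'\}=1-1/q$, so that $2\bar F=\EH$. This proves the theorem.

For the corollary, note that $\EH\ge\frac12\log(1/\sigma)$ and $\frac12\log\frac43>0.143$. The first statement thus follows from Lemma~\ref{lem:Ec}. Next, by the Cauchy--Schwarz inequality,
\[
b|\X|=\sum_y\Big(\sum_x\vp_x(y)\Big)^2\le\omega|\X|.
\]
Hence $\sigma\le(\omega-1)/(q-1)$, which gives the second statement.
\end{IEEEproof}

The codes of Theorem~\ref{th:lower} exist for all large $n$. Formula \eqref{eq:exact} is therefore unchanged if $E(R)$ is defined with a lower limit.

\section{Connections with other results in channel theory}

Consider first a channel with $C_0=0$, for which Berlekamp's theorem \cite{sgb} reads
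\begin{equation}
E(0^+)=\max_P\sum_{x,x'}P(x)P(x')\log\frac1{B(x,x')}.
\label{eq:berlekamp}
\end{equation}
The one-dimensional representation $\tp_x=1$ has $V=0$, and its restricted cost is the right-hand side of \eqref{eq:berlekamp}. Convexity of the divergence and the symmetry of $Q_\pi$ give
\[
D(\pi)\le\Ex\log\frac{Q_\pi(Y|X,X')}{W(Y|X)}=\Ex\log\frac1{B(X,X')}.
\]
Conditioning on $Y$ shows that this too is at most the right-hand side of \eqref{eq:berlekamp}. So the term $\Ec$ plays no role as $R\downarrow0$, and Theorem~\ref{th:upper} gives the converse part of \eqref{eq:berlekamp}. Theorem~\ref{th:lower}, with singletons and $F=-\frac12\log B$, gives the direct part.

Next, let the confusability graph be $k$-regular with least eigenvalue $-\tau$, and let all confusable pairs have $B(x,x')=\beta$. Then $\sigma=\tau\beta$ and $q=1+k/\tau$, so that being a Hoffman channel is a property of the graph alone. Under the conditions of Theorem~\ref{th:exact},
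\begin{equation}
E(C_0^+)=\frac{k}{k+\tau}\log\frac1{\tau\beta}.
\label{eq:uniform}
\end{equation}
An infinite family is given by the Kneser graphs, whose vertices are the $t$-subsets of a $v$-set, adjacent when disjoint. They have $q=v/t$ \cite{lovasz}, and the subsets through a given point form an independent set of density $t/v$. Let the output be a uniformly chosen edge incident with the input. Then $\beta=1/k$, $\omega=2$ and $R_\infty=C=\log(|\X|/2)$. Corollary~\ref{cor} gives, for all $v\ge7t/3$,
\begin{equation}
E(C_0^+)=\Big(1-\frac tv\Big)\log\frac{v-t}t.
\end{equation}
The Petersen graph is the case $v=5$, $t=2$, with $E(C_0^+)=\frac35\log\frac32\approx0.243$. For this channel the umbrella bound $\rho\,\vartheta(\rho)$ of \cite{umbrella} gives $\log9\approx2.197$ at $C_0^+$, and the random coding bound gives $\log\frac54\approx0.223$.

When $\tau>1$ and $\tau\beta<1$, formula \eqref{eq:uniform} differs from Berlekamp's in two ways. First, it is not governed by the closest pair of codewords. By \eqref{eq:good}, confusable words of our codes differ in at least a fraction $1-1/q-O(\sqrt r)$ of the positions. The fraction $1-1/q$ is also the relative distance at which the bound of \cite{cdp} reaches the Lov\'asz rate. No argument based on one pair can therefore give less than $(1-1/q)\log(1/\beta)$, which is about $0.659$ for the Petersen channel. The factor $\tau$ in \eqref{eq:uniform} counts the neighbours of a codeword.

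Second, the expurgated bound is not tight at $C_0^+$, even when computed on arbitrarily long blocks. Its failure at some rates above $C_0$ was found for typewriter channels in \cite{dp}. To see it here, fix $\rho\ge1$ and let $u=\min\{1,\tau\beta^{1/\rho}\}$. The non-negative representation with scalar product $u/\tau$ on confusable pairs has degree $\rho$. As in \cite{umbrella}, its value bounds the normalized $n$-letter coefficient $E_x^{(n)}(\rho)/\rho$, and so
\[
E_x^{(n)}(\rho)-\rho\,C_0\le\rho\log\frac q{1+(q-1)u}.
\]
The right-hand side is continuous in $\rho$ and vanishes for all large $\rho$. When $u<1$, the inequality between arithmetic and geometric means shows that it is strictly less than $\rho(1-1/q)\log(1/u)\le\EH$. Its maximum over $\rho$ is thus strictly less than $\EH$.

Finally, consider the example of \cite{umbrella}, the typewriter channel on $\mathbb Z_5$ with crossover probability $1/2$. It is regular, with $\sigma=\cos(\pi/5)$, $q=\sqrt5$ and $C_0=\RH=\log\sqrt5$, but it is not a Hoffman channel. Lemma~\ref{lem:Ec} is slightly too weak here, so we estimate $\Ec$ directly.

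Write $\pi_x=\pi(x)$ and $n_x=2\pi_x+\pi_{x-1}+\pi_{x+1}$. Then $Q_\pi(x)=\pi_xn_x/\sum_z(\pi_z+\pi_{z+1})^2$. The law $Q_\pi(\cdot|x)$ is $(\frac{1+s}2,\frac{1-s}2)$ with $s=(\pi_{x+1}-\pi_{x-1})/n_x$, and its divergence from $(\frac12,\frac12)$ is at most $s^2\log2$. Omitting terms with zero denominator,
\begin{align*}
&\sum_x\frac{\pi_x(\pi_{x+1}-\pi_{x-1})^2}{n_x}\\
&\qquad\le\sum_x\Big(\frac{\pi_x\pi_{x+1}^2}{2\pi_x+\pi_{x+1}}+\frac{\pi_x^2\pi_{x+1}}{\pi_x+2\pi_{x+1}}\Big).
\end{align*}
The $x$-th term on the right is $(\pi_x+\pi_{x+1})^2\cdot2g(1-g)/(2+g)$, where $g=\pi_x\pi_{x+1}/(\pi_x+\pi_{x+1})^2\le1/4$. The last factor is increasing on $[0,1/4]$ and so is at most $1/6$. Hence $\Ec\le\frac16\log2<0.116<\EH$, and \eqref{eq:regular} gives the upper bound in
\begin{equation}
\frac25\log\frac43\le E(C_0^+)\le\Big(1-\frac1{\sqrt5}\Big)\log\frac1{\cos(\pi/5)}.
\end{equation}
The lower bound is due to Dalai and Polyanskiy \cite[Th.~3]{dp}. Numerically, $0.1150<E(C_0^+)<0.1172$, whereas the bound of \cite{umbrella} gives about $1.159$.

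The exact value for the pentagon remains open. We also do not know whether \eqref{eq:exact} holds for Hoffman channels with $\EH<\Ec$. For these we have only shown that $\EH\le E(C_0^+)\le\Ec$.

\end{document}
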